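\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rf}{\mathfrak{R}_{\mathrm{full}}}
\newcommand{\Rm}{\mathfrak{R}_{\mathrm{merged}}}
\DeclareMathOperator*{\avg}{avg}

\title{\textbf{The Value of Knowing Why a Label Is Missing}\\[0.25em]
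\large One-Way Traffic and the Limits of Label Recovery\\ in Multi-Actor Payment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fraud label reaches a payment network only if it passes several gates, and the gates are operated by different parties. The network may record which gate stopped each missing label, or only that the label is missing. When no new signals arrive between gates, the two records have the same semiparametric efficiency bound.

We show that their minimax risks can be very different. With the full record, the risk is governed by the volume that each actor processes. With the merged record, it also depends on the direction of traffic. For two gates and any sparse network, we prove that the fraud rate of a target segment is consistently estimable if and only if a vanishing fraction of the segment crosses small one-way cuts. Consistency can be very slow: on a directed chain of markets, the full record gives error of order $n^{-1/2}$, while every estimator using the merged record has worst-case error at least $c/\log^2n$.

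For any number of gates and networks with components of bounded size, we bound the minimax risk above and below by the same combinatorial quantity, the recovery depth. For two gates, depth is determined by directed cycles. For three gates, computing it is NP-hard.
\end{abstract}

\section{Introduction}

\subsection{From label recovery to gate attribution}

Dhama \cite{dhama} models a fraud label as passing through authorization, reporting and maturity gates, with indicators $A,R,M$ and propensities $e,r,p$, and then through a corruption channel. His sequential triply robust estimator corrects each gate in turn. When all gates share a conditioning set, its efficient score reduces to
\[
f+\frac{ARM}{erp}\,(Y-f),
\]
where $f$ is the fraud probability and $Y$ is the noise-corrected label. The gate indicators enter only through their product. In a separate discussion, he notes that merchants and processors run gates of their own, and proposes folding them into composite propensities.

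Both observations suggest that it is enough to know whether a label arrived. This would be convenient, because the reason for a missing label is often unavailable. A label that will never be reported looks the same as one that is late. We ask what is lost when gates run by different actors are merged in this way.

\subsection{Two logs of the same pipeline}

The \emph{full log} records the gate at which each missing label was stopped. The \emph{merged log} records only which labels arrived.

\begin{example}[One return transaction]
\label{ex:two}
Two markets each have one merchant and one issuer. A label from merchant $i$ and issuer $j$ arrives with probability $q_{ij}=e_ir_j$. Domestic volume is large, so the merged log reveals $q_{11}$ and $q_{22}$. These numbers do not determine $q_{12}$, and cross-border transactions are scarce.

No fixed number of transactions on route $(1,2)$ gives an unbiased estimate of the weight $1/q_{12}$, since every expectation is a polynomial in $q_{12}$. One transaction in the opposite direction does. If $O_{21}$ indicates that its label arrived, then
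\[
\E\!\left[\frac{O_{21}}{q_{11}q_{22}}\right]=\frac{q_{21}}{q_{11}q_{22}}=\frac1{q_{12}}.
\]
The full log needs no return traffic. It reveals $e_1$ and $r_2$ separately.
\end{example}

\subsection{Main idea}

Draw each transaction as an arc from its merchant to its issuer. A propensity can be estimated without bias from one transaction, but estimating its inverse with small bias takes many. An estimator can therefore travel forward along any route, and backward only along busy routes.

If it can travel from a transaction's issuer back to its merchant, it obtains an inverse-propensity weight. If it is confined to a small set of actors, there is a bias that no estimator removes. The difficult case is when it can travel far without returning. We show that this still suffices for consistency. Averaging over many endpoints replaces the unknown propensity by one with few effective parameters, which can be learned from the whole network.

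\subsection{Contributions}

\paragraph{1. A benchmark for the full log.}
In every network, the risk is $n^{-1/2}$ plus a term exponentially small in the actors' volumes (Theorem~\ref{thm:full}).

\paragraph{2. An exact criterion for consistency.}
Our main result gives a necessary and sufficient condition for consistency from the merged log with two gates. It requires the number of routes to be $O(n)$ and places no restriction on degrees, volumes or connectivity (Theorem~\ref{thm:traps}).

\paragraph{3. A slow regime.}
On a directed chain the merged log is consistent but admits no polynomial rate, however large the actors are (Theorem~\ref{thm:chain}).

\paragraph{4. Rates for any number of gates.}
For components of bounded size, merging replaces actor volume by recovery depth in both risk bounds (Theorem~\ref{thm:depth}). For the network-wide fraud rate, this can change the risk from $n^{-1/2}$ to $1/\log n$ (Corollary~\ref{cor:sep}).

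\paragraph{5. Computation.}
Depth is a reachability question for two gates and is NP-hard to compute for three (Propositions~\ref{prop:cycle} and~\ref{prop:np}).

\subsection{Roadmap}

Section~\ref{sec:related}: earlier work. Section~\ref{sec:model}: the model. Section~\ref{sec:full}: the full log. Section~\ref{sec:traps}: consistency from the merged log. Section~\ref{sec:chain}: the chain. Section~\ref{sec:depth}: recovery depth. Sections~\ref{sec:disc} and~\ref{sec:conc}: scope and conclusions.

\section{Related Work}
\label{sec:related}

\paragraph{Sequential missing data.}
The estimator of \cite{dhama} builds on the efficiency theory of Robins, Rotnitzky and Zhao \cite{rrz}. The closest work on our question is by Bolouri \cite{bolouri}, who computes the exact efficiency loss from collapsing a two-stage monotone pattern of missing confounders. That loss is zero when nothing informative is observed between the stages. All of our results concern this case. We find a loss because we let the number of actors grow and require uniform guarantees. Models with several types of missingness, such as \cite{harel}, address which mechanisms may be ignored. Here every gate is ignorable.

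\paragraph{Many small cells.}
For one selection stage and a covariate with $d$ levels, Zeng et al.\ \cite{zeng} place the minimax squared error between $d^2/(n\log n)^2+1/n$ and $d^2/n^2+1/n$, up to constants. Lee and Weidner \cite{lee} bound treatment effects by pooling a few observations within each cell. In both papers, the propensities of different cells are unrelated. Theorem~\ref{thm:full} is a multi-gate, fixed-design analogue of that theory. Our other results concern the information that passes between cells through shared actors.

\paragraph{Fixed effects on networks.}
For linear models, precision is governed by undirected quantities such as Laplacian eigenvalues and leverages \cite{jw,kss}. For nonlinear models, higher-order orthogonalization \cite{bjw} gives root-$n$ inference when the nuisance parameters can be estimated at a polynomial rate. The jackknife \cite{lin} does so with $d$ parameters when $n\gtrsim d^{3/2}$, up to logarithms. In our main examples the propensities of the target transactions cannot be estimated consistently, and the answer depends on direction.

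\paragraph{Cycles and contingency tables.}
Identities such as $q_{12}q_{21}=q_{11}q_{22}$ are the binomial relations of log-linear models \cite{ds}. Directed connectivity also decides whether the Bradley--Terry likelihood has a maximizer \cite{ford}, and hardness of three-way table problems is familiar from \cite{ij}. To our knowledge, these structures have not been used to characterize minimax risk under missingness.

\paragraph{Borrowed techniques.}
Lemma~\ref{lem:blocks} is a moment-matching argument in the tradition of \cite{lns,zeng}. The weights in Section~\ref{sec:full} are weighting-class adjustments, close to Efron's redistribution of censored mass \cite{efron}. The random dyadic window in Section~\ref{sec:traps} comes from Drucker \cite{drucker} and Qiao and Valiant \cite{qv}. Section~\ref{sec:chain} uses Gaussian interpolation \cite{slepian} and the dyadic decomposition of prefix sums, as in \cite{dwork}. Section~\ref{sec:depth} uses inverse binomial sampling \cite{degroot}.

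\section{Problem Formulation}
\label{sec:model}

\subsection{Actors, routes and logs}

There are $K$ gates, with disjoint sets of actors $V_1,\dots,V_K$ whose union is $V$. Transaction $t$ meets actor $v_k(t)\in V_k$ at gate $k$. Its \emph{route} is $\rho(t)=(v_1(t),\dots,v_K(t))$. The \emph{volume} $m(v)$ of an actor, or $m(\rho)$ of a route, is its number of transactions. Only actors and routes of positive volume are counted. Write
\[
m_t=\min_k m(v_k(t)).
\]
The network, meaning the finite list of transactions and their routes, is fixed and known.

\begin{assumption}[Ignorable gates with positivity]
Transaction $t$ would pass gate $k$ if $G_{tk}=1$, where $G_{tk}\sim\mathrm{Bernoulli}(\theta_{v_k(t)})$. The vector $\theta\in[\kappa,1]^V$ is unknown and $\kappa\in(0,1)$ is known. The $G_{tk}$ are independent of one another and of all fraud states and labels.
\end{assumption}

\begin{assumption}[Fraud and corruption]
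The pairs $(Y_t^*,\widetilde Y_t)$ are independent across $t$. The fraud state $Y_t^*$ is Bernoulli with unknown mean $f_t\in[0,1]$. The label $\widetilde Y_t$ has known false-negative and false-positive rates, with $\varepsilon_{10}+\varepsilon_{01}<1$.
\end{assumption}

The corrected label $Y_t=(\widetilde Y_t-\varepsilon_{01})/(1-\varepsilon_{10}-\varepsilon_{01})$ is bounded and has mean $f_t$. Transaction $t$ is \emph{labelled} if $O_t=\prod_kG_{tk}=1$. This has probability $q_t=q_{\rho(t)}=\prod_k\theta_{v_k(t)}$.

\begin{definition}[Logs]
Both logs contain $\widetilde Y_t$ for the labelled transactions, together with a \emph{gate record}. In the merged log the gate record is $(O_t)_t$. In the full log it also gives the first failed gate of each unlabelled transaction.
\end{definition}

\subsection{Target estimand and risk}

Fix a segment $T$ of $n\ge1$ transactions, such as the whole network or its cross-border traffic. The estimand and the risk are
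\[
\Psi=\frac1n\sum_{t\in T}f_t,
\qquad
\mathfrak R=\inf_{\widehat\Psi}\sup_{\theta,f}\bigl\{\E(\widehat\Psi-\Psi)^2\bigr\}^{1/2}.
\]
Estimators may use transactions outside $T$. The two logs give risks $\Rf\le\Rm$.

Positive constants $c,C$ may change between lines. They depend only on $K$, $\kappa$ and the corruption rates, unless stated otherwise. Put $\theta_0=\sqrt\kappa$ and $\delta_0=\min\{1,1/\theta_0-1\}$, so that $\theta_0z^{\pm1}\in[\kappa,1]$ for $z\in[1,1+\delta_0]$.

Changing $f$ on $T$ from $1/2$ to $1/2+1/(4\sqrt n)$ changes each label's law by $\chi^2$-divergence at most $1/(4n)$. Le Cam's two-point bound therefore gives
\begin{equation}
\label{eq:param}
\Rm\ge\Rf\ge cn^{-1/2}.
\end{equation}

\subsection{A source of irreducible bias}

A Laurent polynomial in $z\in(0,\infty)^r$ has \emph{order} $D$ if it is a linear combination of monomials $z^a$ with $a\in\{-D,\dots,D\}^r$.

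\begin{lemma}[Hidden blocks]
\label{lem:blocks}
Fix a log and $\delta\in(0,1]$. Let $\cB_1,\dots,\cB_p$ be disjoint sets of transactions, where $\cB_i$ contains all transactions of a route $\rho_i$ that meets $T$. Let $\theta(z_1,\dots,z_p)\in[\kappa,1]^V$ be defined for $z_i\in[1,1+\delta]^{r_i}$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item the law of the gate record on $\cB_i$ depends only on $z_i$, and its law outside the blocks is fixed;
\item every gate record on $\cB_i$ in which some transaction of $\rho_i$ is labelled has probability equal to a Laurent polynomial in $z_i$ of order $D_i\ge1$ with no constant term.
\end{enumerate}
Then $\mathfrak R\ge(2n)^{-1}\sum_i(\delta/24)^{2r_iD_i}$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:ct} constructs a finitely supported signed measure $\nu_i$ on $[1,1+\delta]^{r_i}$ that extracts the constant term of every Laurent polynomial of order $D_i$. Its total variation satisfies $\|\nu_i\|\le(24/\delta)^{2r_iD_i}$.

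Draw the $z_i$ independently from $|\nu_i|/\|\nu_i\|$, and let $\sigma_i$ be the sign of $\nu_i$ at $z_i$. Define two priors by setting $f=(1\pm\sigma_i)/2$ on $\rho_i$ and $f=1/2$ elsewhere.

Consider data on $\cB_i$ with gate record $\omega$. Their probability is $P_{z_i}(\omega)\Lambda(x)$, where $\Lambda(x)$ is the probability of the observed labels when $f=x$ on $\rho_i$. The two marginal probabilities differ by
\[
\frac{\Lambda(1)-\Lambda(0)}{\|\nu_i\|}\int P_z(\omega)\,d\nu_i(z).
\]
The first factor vanishes if $\rho_i$ has no label. Otherwise the integral vanishes by (ii). The blocks are independent, so the two priors give the same law to all the data.

Every estimator thus has the same mean under both priors. Since $\E\sigma_i=1/\|\nu_i\|$, the prior means of $\Psi$ differ by at least $n^{-1}\sum_i1/\|\nu_i\|$. The worst-case absolute bias is at least half of this.
\end{proof}

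\section{Label Recovery from the Full Log}
\label{sec:full}

Let $N_v$ transactions reach actor $v$, and let $N_v^+$ of them pass. With the convention that unlabelled transactions contribute zero, define
\[
\widehat\Psi_{\mathrm{full}}=\frac1n\sum_{t\in T}O_tY_t\prod_{k=1}^K\frac{N_{v_k(t)}}{N^+_{v_k(t)}}.
\]

\begin{theorem}[Volume governs the full log]
\label{thm:full}
In every network,
\[
c\Bigl(n^{-1/2}+\frac1n\sum_{t\in T}e^{-Cm_t}\Bigr)
\le\Rf\le
C\Bigl(n^{-1/2}+\frac1n\sum_{t\in T}e^{-cm_t}\Bigr),
\]
and $\widehat\Psi_{\mathrm{full}}$ satisfies the upper bound.
\end{theorem}

\begin{proof}
\textbf{Step 1: One actor.}
Suppose $N\ge1$ transactions reach an actor with pass probability $\theta$. Let $Z_t=N/N^+$ if $t$ passes, and $Z_t=0$ otherwise. These variables are exchangeable and sum to $N\1\{N^+>0\}$. Hence $\E Z_t=1-(1-\theta)^N$. For $X\sim\mathrm{Bin}(N-1,\theta)$ and an integer $p\ge1$,
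\[
\E Z_t^p=\theta N^p\,\E(1+X)^{-p}
\le\theta N^p\,\E\frac{p!}{(X+1)\cdots(X+p)}\le p!\,\theta^{1-p}.
\]
By exchangeability, the eigenvalues of their covariance matrix are $N\Var(\1\{N^+>0\})\le N(1-\theta)^N$ and, if $N\ge2$, $\E Z_1^2-\E Z_1Z_2$. Both are at most $2/\kappa$.

\medskip\noindent\textbf{Step 2: Composition.}
Let $w_t^k$ be the product of the factors $Z_t$ at the first $k$ gates, with $w_t^0=1$ and $w_t^k=0$ once $t$ is stopped. Iterating Step 1 gives $\E(w_t^k)^4\le C$.

Condition on all labels and on the gates before $k$. The increment $\sum_{t\in T}Y_t(w_t^k-w_t^{k-1})$ has conditional variance at most $C\sum_{t\in T}(w_t^{k-1})^2$, whose mean is at most $Cn$. Its conditional mean is
\[
-\sum_{t\in T}Y_tw_t^{k-1}(1-\theta_{v_k(t)})^{N_{v_k(t)}}.
\]
Transactions reach gate $k$ independently, each with probability at least $\kappa^{K-1}$. Thus $\E(1-\kappa)^{N_v}\le(1-\kappa^K)^{m(v)}$. By H\"older's inequality, the $t$th term of the conditional mean has $L^2$ norm at most $C(1-\kappa^K)^{m_t/4}$. Sum over $t$ and $k$, and use $\Var(\sum_TY_t)\le Cn$, to obtain the upper bound.

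\medskip\noindent\textbf{Step 3: Lower bound.}
Fix $k$. For each $v\in V_k$ that meets $T$, take its transactions as a block and put $\theta_v=\theta_0z_v$. Give all other actors probability $\theta_0$. A gate record on this block has probability polynomial in $z_v$, of degree at most $m(v)$. The polynomial is divisible by $z_v$ if any transaction is labelled. Lemma~\ref{lem:blocks} with $\delta=\delta_0$, and the inequality $1/m\ge e^{-m}$, give
\[
\Rf\ge\frac1{2n}\sum_{t\in T}e^{-(C+1)m(v_k(t))}.
\]
Average over $k$ and combine with \eqref{eq:param}.
\end{proof}

\section{Consistency from the Merged Log}
\label{sec:traps}

In this section $K=2$, and we call the two kinds of actors merchants and issuers. In the merged log, gates run by one actor act as a single gate. The results therefore cover the three-gate pipeline when, for example, authorization depends on the merchant while reporting and maturity depend on the issuer.

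\subsection{One-way traffic}

\begin{definition}[Traps]
A transaction \emph{crosses} $U\subseteq V$ if exactly one of its actors is in $U$. The set $U$ is an \emph{$L$-trap} if $|U|\le L$, at most $L$ transactions cross it, and the actors in $U$ of these transactions are all merchants or all issuers. Let $\tau_L$ be the fraction of $T$ that crosses some $L$-trap.
\end{definition}

A single small actor is a trap. So is a market of any domestic volume whose few foreign transactions all go the same way.

\begin{definition}[Traffic digraph]
The digraph $\cD_\lambda$ has vertex set $V$. Each route $(u,v)$ gives a \emph{forward} arc $u\to v$. Each route of volume at least $\lambda$ also gives a \emph{backward} arc $v\to u$.
\end{definition}

\subsection{The main result}

\begin{theorem}[Traps are the only obstruction]
\label{thm:traps}
Let $K=2$.
\begin{enumerate}[label=(\roman*)]
\item For every $L$ there is $c_L>0$ such that $\Rm\ge c_L\tau_L$ in every network.
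\item For every $\eta>0$ and $C_0\ge1$ there are $L$ and $n_0$ such that $\Rm\le\tau_L+\eta$ whenever $n\ge n_0$ and the network has at most $C_0n$ routes.
\end{enumerate}
Consequently, along any sequence of networks with $n\to\infty$ and $O(n)$ routes,
\[
\boxed{\ \Rm\to0\quad\Longleftrightarrow\quad\tau_L\to0\text{ for every fixed }L.\ }
\]
\end{theorem}

\begin{proof}[Proof of (i)]
View the routes as edges of a graph on $V$. Each connected component of the subgraph induced by an $L$-trap is again an $L$-trap. Hence at least $n\tau_L/L$ distinct connected $L$-traps are crossed by transactions of $T$.

An actor in an $L$-trap lies on at most $2L$ routes. The number of connected $L$-traps containing a given actor is therefore bounded in terms of $L$. So is the number that share an actor or a crossing transaction with a given trap. Greedy selection yields at least $c_Ln\tau_L$ traps $U_i$, each crossed by $T$, with no actors or crossing transactions in common.

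In $U_i$, give probability $\theta_0z_i$ to all actors of the kind used by its crossing transactions, and $\theta_0/z_i$ to the other kind. Give $\theta_0$ to all remaining actors. Transactions crossing $U_i$ have propensity $\theta_0^2z_i$. Those crossing no selected trap have propensity $\theta_0^2$. Apply Lemma~\ref{lem:blocks} to the sets of crossing transactions, with $r_i=1$, $D_i=L$ and $\delta=\delta_0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $c,C$ may also depend on $C_0$, but not on $\eta$. It suffices to prove $\Rm\le\tau_L+C\eta$ for $\eta<1$. We split $T$ into four parts and estimate the sum of $f_t$ on each. On the transactions that cross an $L$-trap we use the estimate zero, with error at most $n\tau_L$. The other parts $T_1,T_2,T_3$, and the value of $L$, are defined below.

We use McDiarmid's inequality \cite{mcd}: if a function of $N$ independent inputs changes by at most $\Gamma$ when one input changes, it deviates from its mean by more than $x$ with probability at most $2\exp\{-2x^2/(N\Gamma^2)\}$. Our inputs are the data on the different routes.

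\medskip\noindent\textbf{Step 1: Busy routes.}
Regard each route as one actor at a single gate, with pass probability at least $\kappa^2$. By Theorem~\ref{thm:full}, there is $m_0=m_0(\eta)$ such that the sum of $f_t$ over any set of targets on routes of volume at least $m_0$ can be estimated with $L^2$ error $C(\sqrt n+\eta n)$. Let $T_1$ consist of the untrapped targets on such routes.

\medskip\noindent\textbf{Step 2: Scales and path statistics.}
Put $\ell=\lceil\eta^{-2}\rceil$ and $J=2^\ell$. For a large constant $C_1$, fixed in Step 6, define
\[
L_1=2,\qquad \Gamma_j=m_0(2L_j)^{L_j}\kappa^{-4L_j},\qquad L_{j+1}=\lceil C_1\eta^{-7}\Gamma_j^2\rceil .
\]
Let $h_u=\theta_u$ for merchants and $h_v=1/\theta_v$ for issuers. Then $h\in[\kappa,1/\kappa]^V$ and $q_{(u,v)}=h_u/h_v$.

Let $\bar O_\rho$ be the labelled fraction on route $\rho$. Assign the statistic $\bar O_\rho$ to its forward arc in $\cD_\lambda$, and $1/\max\{\bar O_\rho,\kappa^2\}$ to its backward arc, if there is one. The statistic of an arc $w\to w'$ lies in $[0,\kappa^{-2}]$. Its mean is within $\kappa^{-4}\lambda^{-1/2}$ of $h_w/h_{w'}$.

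For a simple directed path $P$ from $w$ to $w'$, let $\xi(P)$ be the product of its arc statistics, with $\xi=1$ for the empty path. The arcs lie on distinct routes, so the factors are independent. Choose $\lambda\ge m_0$ so large that
\begin{equation}
\label{eq:path}
|\E\xi(P)-h_w/h_{w'}|\le\eta^2\quad\text{whenever $P$ has at most $2L_J$ arcs.}
\end{equation}
Set $L=\lambda L_J^2$. None of these constants depends on the network.

\medskip\noindent\textbf{Step 3: Exploration.}
Call an actor a \emph{$j$-hub} if it lies on more than $L_j$ routes. Let $t\notin T_1$ be an untrapped target on route $(u,v)$. For each $j\le J$, grow an out-tree from $v$ in $\cD_\lambda$, one vertex at a time. Stop as soon as it contains $u$, contains a $j$-hub, or has $L_j$ vertices.

One of these events must occur. Otherwise the final vertex set $U$ has no outgoing arc. Every route crossing $U$ then has its issuer in $U$ and has volume below $\lambda$. There are at most $L_j^2$ such routes, so $U$ is an $L$-trap crossed by $t$, a contradiction.

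In the same way, grow an in-tree to $u$ until it contains $v$, contains a $j$-hub, or has $L_j$ vertices. The route of $t$ carries only the arc $u\to v$, and none of these trees uses it.

In each tree at scale $j$, only the last vertex added can be a $j$-hub. Suppose a route $\rho$ is used by a tree of $t$ at a scale at most $j$. Then $\rho(t)$ can be reached from $\rho$ in fewer than $L_j$ moves, each between two routes sharing an actor that is not a $j$-hub. Each move has at most $2L_j$ choices, and $m(\rho(t))<m_0$. Thus
\begin{equation}
\label{eq:cong}
\#\{t:\ \rho=\rho(t)\text{ or a tree of $t$ at a scale}\le j\text{ uses }\rho\}\le m_0(2L_j)^{L_j},
\end{equation}
where $t$ ranges over the explored targets.

Let $T_2$ consist of the explored targets for which some out-tree and some in-tree share a vertex. These two trees contain a simple path $P_t$ from $v$ to $u$ with at most $2L_J$ arcs. By \eqref{eq:path}, $O_tY_t\xi(P_t)$ has mean within $\eta^2$ of $f_t$. By \eqref{eq:cong}, one route changes the sum of these variables by at most $C\Gamma_J$. The sum therefore estimates $\sum_{T_2}f_t$ with $L^2$ error at most $\eta^2n+C\Gamma_J\sqrt n$.

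\medskip\noindent\textbf{Step 4: Replacing the propensity.}
Let $T_3$ be the remaining explored targets. For $t\in T_3$, let $A_t^j$ consist of the $j$-hub of its $j$th out-tree if there is one, and of all $L_j$ vertices of that tree otherwise. Define $B_t^j$ in the same way from the in-tree. For an interval $I\subseteq\{1,\dots,J\}$, put
\[
\alpha_t^I=\avg_{j\in I}\avg_{w\in A_t^j}\frac1{h_w},\qquad
\beta_t^I=\avg_{j\in I}\avg_{w\in B_t^j}h_w,\qquad
\pi_t^I=\alpha_t^I\beta_t^I\in[\kappa^2,\kappa^{-2}].
\]
With paths taken in the corresponding trees, define the statistic
\[
X_t^I=O_t\Bigl(\avg_{j\in I}\avg_{w\in A_t^j}\xi(v\leadsto w)\Bigr)
\Bigl(\avg_{j\in I}\avg_{w\in B_t^j}\xi(w\leadsto u)\Bigr).
\]
The three factors use disjoint sets of routes. Their means are $h_u/h_v$, $h_v\alpha_t^I$ and $\beta_t^I/h_u$, up to errors of at most $\eta^2$. Hence
\begin{equation}
\label{eq:X}
|\E X_t^I-\pi_t^I|\le C\eta^2,\qquad \E[X_t^IY_t]=f_t\,\E X_t^I .
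\end{equation}
Also $0\le X_t^I\le\kappa^{-4L_j}$ for $j=\max I$. Thus $X_t^I$ acts as an observation indicator with propensity $\pi_t^I$.

\medskip\noindent\textbf{Step 5: Later scales have few parameters.}
On $\mathbb R^{T_3}$ use the inner product $\langle a,b\rangle=n^{-1}\sum_ta_tb_t$ and its norm. Let $I'$ be an interval with $\min I'=j+1$. We can write $\alpha^{I'}=Q\,(1/h_w)_{w\in V}$, where $Q$ is a row-stochastic matrix determined by the network.

Split $Q=Q_1+Q_2$ into the columns of the $(j+1)$-hubs and the other columns. There are at most $2C_0n/L_{j+1}$ such hubs, which bounds the rank of $Q_1$. Every entry of $Q_2$ is at most $1/L_{j+1}$, so its squared Frobenius norm is at most $n/L_{j+1}$. It therefore has at most $n/(\eta^2L_{j+1})$ singular values above $\eta$.

Since $|V|\le2C_0n$, the vector $\alpha^{I'}$ lies within $C\eta$ of a subspace of dimension at most $Cn/(\eta^2L_{j+1})$ that does not depend on $\theta$. The same holds for $\beta^{I'}$. Take $\eta$-nets of the balls of radius $1/\kappa$ in these subspaces, clip their coordinates to $[\kappa,1/\kappa]$, and form coordinatewise products. The volume bound for nets gives a known set $\cN\subset[\kappa^2,\kappa^{-2}]^{T_3}$ with
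\begin{equation}
\label{eq:net}
\log|\cN|\le\frac{Cn}{\eta^3L_{j+1}},\qquad
\min_{g\in\cN}\|g-\pi^{I'}\|\le C\eta\quad\text{for every }\theta .
\end{equation}

\medskip\noindent\textbf{Step 6: Fitting one window with the next.}
Let $I,I'$ be adjacent intervals, with $\max I=j$ and $\min I'=j+1$. Use the statistics of $I$ and the net of $I'$:
\[
\widehat\pi\in\arg\min_{g\in\cN}\|X^I-g\|,\qquad
\widehat\Psi_{I,I'}=\frac1n\sum_{t\in T_3}\frac{X_t^IY_t}{\widehat\pi_t}\quad\text{clipped to }[0,1].
\]
For fixed $g\in\cN$, one route changes $\sum_tg_tX_t^I$ and $\sum_tX_t^IY_t/g_t$ by at most $C\Gamma_j$, by \eqref{eq:cong}. Each sum is therefore within $\eta^2n$ of its mean, except with probability $2\exp(-c\eta^4n/\Gamma_j^2)$. By \eqref{eq:net}, $\log|\cN|\le C\eta^4n/(C_1\Gamma_j^2)$. Fix $C_1$ large enough for a union bound. For large $n$, these deviation bounds then hold for all $g\in\cN$ with probability at least $1-\eta^2$.

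On this event, \eqref{eq:X} gives $|\langle g,X^I-\pi^I\rangle|\le C\eta^2$ for all $g\in\cN$. By the definition of $\widehat\pi$, for each such $g$,
\[
\|\widehat\pi-\pi^I\|^2\le\|g-\pi^I\|^2+2\langle\widehat\pi-g,X^I-\pi^I\rangle\le\|g-\pi^I\|^2+C\eta^2 .
\]
On the same event, the unclipped estimate is within $C\eta^2$ of $n^{-1}\sum_{T_3}f_t\pi_t^I/\widehat\pi_t$. Off the event, the clipped estimate has error at most one. Using \eqref{eq:net}, we obtain
\begin{equation}
\label{eq:pair}
\E\Bigl(\widehat\Psi_{I,I'}-\frac1n\sum_{T_3}f_t\Bigr)^2
\le C\bigl(\eta^2+\|\alpha^I-\alpha^{I'}\|^2+\|\beta^I-\beta^{I'}\|^2\bigr).
\end{equation}

\medskip\noindent\textbf{Step 7: Adjacent windows usually agree.}
Choose $i$ uniformly from $\{1,\dots,\ell\}$. Then choose a dyadic interval of length $2^i$ in $\{1,\dots,J\}$ uniformly, and let $I,I'$ be its halves. Let $\mathcal E_i$ be the average of $\|\alpha^{I''}\|^2$ over the dyadic intervals $I''$ of length $2^i$.

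Since $\alpha^{I\cup I'}=(\alpha^I+\alpha^{I'})/2$, the parallelogram law shows that the mean of $\|\alpha^I-\alpha^{I'}\|^2$ given $i$ is $4(\mathcal E_{i-1}-\mathcal E_i)$. The sum over $i$ telescopes, so the overall mean is at most $4\kappa^{-2}/\ell\le C\eta^2$. The same holds for $\beta$, and both bounds hold for every $\theta$.

Average $\widehat\Psi_{I,I'}$ over this choice. By convexity and \eqref{eq:pair}, the average has $L^2$ error at most $C\eta$. Adding the four parts gives $\Rm\le\tau_L+C\eta$ for large $n$.
\end{proof}

\begin{remark}[Why two windows are used]
Averaging over $L_j$ endpoints reduces the number of parameters only polynomially in $L_j$, while the noise of the path statistics can grow exponentially. Step 6 pays the noise of one window and the parameter count of the next, which is much smaller. Step 7 shows that this substitution costs little.
\end{remark}

\section{Consistency Without a Polynomial Rate}
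\label{sec:chain}

\begin{example}[A chain of markets]
\label{ex:chain}
Market $i\in\{0,\dots,n\}$ has merchant $u_i$, issuer $v_i$ and $m$ domestic transactions. The target segment has one transaction $t$ on each route $(u_t,v_{t-1})$, for $1\le t\le n$. If $m\ge C\log n$, Theorem~\ref{thm:full} gives $\Rf\asymp n^{-1/2}$.

For $m>L$, an $L$-trap is a union of markets. A maximal run of its markets that contains neither end of the chain would be crossed in both directions. Hence $\tau_L\le2L/n$, and $\Rm\to0$ as $m,n\to\infty$.

Now reverse every second link, replacing $(u_t,v_{t-1})$ by $(u_{t-1},v_t)$. Every market becomes a $2$-trap, so $\Rm\ge c$ for all $m$ and $n$. The full-log rate is unchanged.
\end{example}

\begin{theorem}[The directed chain is slow]
\label{thm:chain}
For the unreversed chain, $\Rm\ge c/\log^2n$ for all $n\ge2$ and $m\ge1$.
\end{theorem}

\begin{proof}
By \eqref{eq:param}, we may assume that $n$ is large.

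\medskip\noindent\textbf{Step 1: An identity for the likelihood.}
Set $\theta_{u_i}=\theta_0e^{\phi_i}$ and $\theta_{v_i}=\theta_0e^{-\phi_i}$, where $\phi_0=0$ and $\phi_i=y_1+\dots+y_i$. Give domestic transactions fraud probability $1/2$. Their law is then fixed, and target $t$ has propensity $\theta_0^2e^{y_t}$.

Let $p_\omega(f,y)$ be the probability of the target data $\omega$, including labels. Its $t$th factor is either $1-\theta_0^2e^{y_t}$, or $e^{y_t}$ times an affine function of $f_t$. This formula defines $p_\omega$ on all of $\mathbb R^{2n}$, and
\begin{equation}
\label{eq:pde}
\mathcal L_tp_\omega=0,\qquad\text{where }\mathcal L_t=\partial_{f_t}\partial_{y_t}-\partial_{f_t}.
\end{equation}

\medskip\noindent\textbf{Step 2: A path of Gaussian priors.}
Put $\ell=\lceil\log_2n\rceil+1$, $b=\min\{1,\log(1/\kappa)\}/4$ and $a^2=b^2/(40\ell\log n)$. For each dyadic interval $I$ of $\{1,\dots,2^{\ell-1}\}$, take an independent pair $(\zeta_I,\zeta_I')$ of jointly Gaussian standard variables with correlation $s\in[0,1]$. Partition $\{1,\dots,i\}$ into a family $\mathcal P_i$ of at most $\ell$ dyadic intervals. Set
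\[
f_t=\frac12-a^2s+a\sum_{I\ni t}\zeta_I,\qquad \phi_i=a\sum_{I\in\mathcal P_i}\zeta_I'.
\]
Then $\Cov(f_t,\phi_i)=a^2s\1\{t\le i\}$, so $\Cov(f_t,y_i)=a^2s\1\{t=i\}$. The covariances within $f$ and within $y$ do not depend on $s$.

For a Gaussian vector with mean $\mu_s$ and covariance $\Sigma_s$, and for smooth compactly supported $\Phi$, the interpolation formula is $\frac d{ds}\E_s\Phi=\dot\mu_s\cdot\E_s\nabla\Phi+\frac12\mathrm{tr}(\dot\Sigma_s\E_s\nabla^2\Phi)$. Here it becomes
\begin{equation}
\label{eq:interp}
\frac d{ds}\E_s\Phi=a^2\sum_t\E_s\mathcal L_t\Phi .
\end{equation}

\medskip\noindent\textbf{Step 3: Restricting to valid parameters.}
Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $[-b,b]$ and supported in $[-2b,2b]$. Put $\chi=\prod_t\chi_0(f_t-\frac12)\chi_0(\phi_t)$. All parameters in the support of $\chi$ are admissible.

Let $\Omega$ be the event that every $|f_t-\frac12|$ and $|\phi_t|$ is at most $b$. These Gaussian variables have variance at most $a^2\ell$, and $a^2\le b/2$. Hence $\Prob_s(\Omega^c)\le4n^{-4}$. By \eqref{eq:pde},
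\[
\mathcal L_t(\chi p_\omega)=p_\omega\,\mathcal L_t\chi+\partial_{f_t}\chi\,\partial_{y_t}p_\omega+\partial_{y_t}\chi\,\partial_{f_t}p_\omega .
\]
The derivatives of $\chi$ here vanish on $\Omega$ and are bounded by $Cn$. On the support of $\chi$, the sums over $\omega$ of $|p_\omega|$, $|\partial_{y_t}p_\omega|$ and $|\partial_{f_t}p_\omega|$ are each at most $2$. Integrating \eqref{eq:interp} gives
\begin{equation}
\label{eq:tv}
\sum_\omega\bigl|\E_1[\chi p_\omega]-\E_0[\chi p_\omega]\bigr|\le Cn^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 4: The estimand moves.}
Take an estimator with worst-case root mean squared error $R$. Clip it to $[0,1]$ and average over the domestic data to get a function $\psi(\omega)$. On the support of $\chi$ we have $|\sum_\omega\psi(\omega)p_\omega-\Psi|\le R$. By Cauchy--Schwarz, $\E_s[\chi\Psi]=\frac12-a^2s+O(n^{-2})$. Comparing $s=0$ with $s=1$ through \eqref{eq:tv} yields $2R\ge a^2-Cn^{-2}\ge c/\log^2n$.
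\end{proof}

\section{Recovery Depth and Minimax Rates}
\label{sec:depth}

We return to general $K$. Connect two actors if they share a route, and suppose every connected component has at most $d$ actors. Volumes are unrestricted. This covers a fixed network observed over many periods with policies that change arbitrarily between periods, since each actor--period pair is then a separate actor. Constants in this section may also depend on $d$.

\subsection{Depth}

Let $x_\rho\in\{0,1\}^V$ indicate the actors of route $\rho$, and write $x_t=x_{\rho(t)}$. Let $H_\lambda$ be the real span of $\{x_\rho:m(\rho)\ge\lambda\}$.

\begin{definition}[Recovery depth]
A \emph{$\lambda$-certificate} for $t$ is a set $S$ of transactions with $t\in S$ and $\sum_{s\in S}x_s\in H_\lambda$. The \emph{depth} $\lambda_t$ is the largest integer $\lambda$ for which one exists.
\end{definition}

Depth depends only on the route, and certificates can be restricted to the component of $t$. The set $\{t\}$ is an $m(\rho(t))$-certificate. Conversely, the sum of a $\lambda$-certificate is positive at each actor of $t$, so each of them lies on a route of volume at least $\lambda$. Therefore
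\begin{equation}
\label{eq:sandwich}
m(\rho(t))\le\lambda_t\le m_t .
\end{equation}

\begin{theorem}[Depth governs the merged log]
\label{thm:depth}
If every component has at most $d$ actors, then
\[
c\Bigl(n^{-1/2}+\frac1n\sum_{t\in T}e^{-C\lambda_t}\Bigr)
\le\Rm\le
C\Bigl(n^{-1/2}+\frac1n\sum_{t\in T}e^{-c\lambda_t}\Bigr).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Lower bound.}
Take each component that meets $T$ as a block. In it, choose a target $t$ of least depth $\lambda$. In the coordinates of this component, let $b_1,\dots,b_r$ be a basis of $H_{\lambda+1}^\perp$ with integer entries. Here $1\le r\le d$, since $x_t\notin H_{\lambda+1}$. Only finitely many subspaces can occur, so the entries can be bounded by $C$.

Put $\theta_v=\theta_0\prod_iz_i^{b_i(v)}$. This is admissible on $[1,1+\delta]^r$ for a small constant $\delta$. Then $q_s=\theta_0^Kz^{a_s}$ with $a_s=(b_i^\top x_s)_{i\le r}$. We have $a_s=0$ on routes of volume above $\lambda$, and the component has at most $d^K\lambda$ other transactions.

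The probability that the labelled set in the block is $S$ equals $\prod_{s\in S}q_s\prod_{s\notin S}(1-q_s)$. This is a Laurent polynomial of order $C\lambda$, with exponents $\sum_{s\in S'}a_s$ for $S'\supseteq S$. If $S$ meets $\rho(t)$, a zero exponent would make $S'$ a $(\lambda+1)$-certificate for a transaction on that route. So there is no constant term.

In Lemma~\ref{lem:blocks}, the component thus contributes at least $e^{-C\lambda}/(2n)$. By \eqref{eq:sandwich}, the sum of $e^{-(C+1)\lambda_s}$ over its targets is at most $d^Ke^{-C\lambda}$. Sum over components and combine with \eqref{eq:param}.

\medskip\noindent\textbf{Step 2: Short certificates.}
Dickson's lemma \cite{dickson} states that every subset of $\mathbb N^p$ has finitely many coordinatewise minimal elements. Apply it to the vectors $(\mu_\rho)$, indexed by the routes of the component, with $\mu_{\rho(t)}\ge1$ and $\sum_\rho\mu_\rho x_\rho\in H_{\lambda_t}$. Up to relabelling, there are finitely many possibilities for the routes, for $\rho(t)$, and for the set of routes of volume at least $\lambda_t$.

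Hence there is a constant $s_0$ such that every $t$ has a $\lambda_t$-certificate $S$ with $|S|\le s_0$. By the same finiteness, $\sum_{s\in S}x_s=\sum_{m(\rho)\ge\lambda_t}\gamma_\rho x_\rho$ with $|\gamma_\rho|\le C$, where $\rho$ ranges over the component. It follows that
\begin{equation}
\label{eq:cert}
\frac1{q_t}=\prod_{s\in S\setminus\{t\}}q_s\prod_{m(\rho)\ge\lambda_t}q_\rho^{-\gamma_\rho}.
\end{equation}

\medskip\noindent\textbf{Step 3: A nearly unbiased weight.}
Arrange the transactions of each route in a cycle. Let $m=m(\rho(t))$, and reserve the first $m'=\lfloor(m-s_0)_+/4\rfloor$ successors of $t$. Transactions on a route are interchangeable, so $S$ can be chosen to avoid the reserved ones.

If $\lambda_t<4s_0$, put $U_t=0$. Otherwise each route in the second product of \eqref{eq:cert} has at least $\lambda_t/2$ transactions that are neither reserved nor in $S$. List them in a fixed order, and let $F_\rho$ be the length of the initial unlabelled run. Put
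\[
U_t=\prod_{s\in S\setminus\{t\}}O_s\prod_{m(\rho)\ge\lambda_t}\ \sum_{i=0}^{F_\rho}\binom{\gamma_\rho+i-1}{i}.
\]
The factors are independent. Up to the length of the list, $\Prob(F_\rho\ge i)=(1-q_\rho)^i$. The mean of the inner sum is therefore a partial sum, with at least $\lambda_t/2$ terms, of the binomial series for $q_\rho^{-\gamma_\rho}$. Its coefficients are at most $(i+1)^C$ in absolute value, and $q_\rho\ge\kappa^K$. In both cases,
\begin{equation}
\label{eq:U}
|q_t\E U_t-1|\le Ce^{-c\lambda_t},\qquad\E U_t^2\le C .
\end{equation}

\medskip\noindent\textbf{Step 4: Variance.}
Many targets may share the members of a certificate, so we use $U_t$ only after a run of missing labels. Let $E_{t,i}$ indicate that the first $i$ successors of $t$ are unlabelled, with $E_{t,0}=1$. Define
\[
W_t=\sum_{i=0}^{m'-1}E_{t,i}+E_{t,m'}U_t,\qquad\widehat\Psi=\frac1n\sum_{t\in T}O_tY_tW_t .
\]
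The weight $W_t$ is independent of $O_tY_t$, and $q_t\E W_t-1=(1-q_t)^{m'}(q_t\E U_t-1)$. By \eqref{eq:U}, the bias is at most $Cn^{-1}\sum_Te^{-c\lambda_t}$.

Consider a route with $n_\rho\le m$ targets. For fixed $i<m'$, each $O_tY_tE_{t,i}$ has second moment at most $Ce^{-ci}$ and is independent of all but $2i$ of the others. Their sum has standard deviation at most $C\{n_\rho(2i+1)e^{-ci}\}^{1/2}$. Summing over $i$ gives $C\sqrt{n_\rho}$. The terms containing $U_t$ have total $L^2$ norm at most $Cn_\rho e^{-cm'}\le C\sqrt{n_\rho}$. Each component has at most $d^K$ routes, and components are independent. Hence $\Var(\widehat\Psi)\le C/n$.
\end{proof}

\begin{remark}[When merging is harmless]
If every route has an actor that lies on no other route, then \eqref{eq:sandwich} gives $\lambda_t=m_t$, and the two logs obey the same bounds. This includes the case in which all gates depend on the issuer alone. The loss comes from crossing different kinds of actors.
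\end{remark}

\subsection{Two gates}

\begin{proposition}[Directed cycles]
\label{prop:cycle}
For $K=2$, we have $\lambda_t\ge\lambda$ if and only if $\cD_\lambda$ has a directed path from the issuer of $t$ to its merchant.
\end{proposition}

\begin{proof}
Negate the issuer coordinates, so that $x_s$ becomes the incidence vector of the forward arc of $s$. Given a simple path, take $t$ and one transaction from each forward arc of the path. Their vectors sum to those of the routes traversed backward, which lie in $H_\lambda$.

Conversely, contract each component of the graph of routes with volume at least $\lambda$. A vector in $H_\lambda$ sums to zero on each such component. The arcs of a certificate thus have equal in-degree and out-degree at every contracted vertex, so they decompose into directed cycles and loops. The one containing $t$ lifts to $\cD_\lambda$, where the contracted components are strongly connected.
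\end{proof}

\begin{corollary}[The network-wide fraud rate]
\label{cor:sep}
Take disjoint copies of Example~\ref{ex:two}, each with $m\ge3$ domestic transactions per market and two cross-border transactions. Let $T$ be all $n$ transactions, and suppose $m\ge C\log n$. Then the risks have the following orders.
\begin{center}
\begin{tabular}{lcc}
\toprule
Cross-border transactions & $\Rf$ & $\Rm$\\
\midrule
Opposite directions & $n^{-1/2}$ & $n^{-1/2}$\\
Same direction & $n^{-1/2}$ & $n^{-1/2}+1/m$\\
\bottomrule
\end{tabular}
\end{center}
For $m\asymp\log n$, the last entry is of order $1/\log n$.
\end{corollary}

\begin{proof}
All actors have volume at least $m$, and domestic transactions have depth at least $m$. By Proposition~\ref{prop:cycle}, cross-border transactions have depth $m$ in the first network and depth $2$ in the second. They form a fraction $1/(m+1)$ of $T$. Apply Theorems~\ref{thm:full} and~\ref{thm:depth}.
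\end{proof}

\subsection{Three gates}

\begin{proposition}[Hardness]
\label{prop:np}
For $K=3$, with the list of transactions as input and no bound on component size, deciding whether $\lambda_t\ge\lambda$ is NP-complete. For every fixed $m\ge2$, it is NP-hard to distinguish $\lambda_t=m$ from $\lambda_t=1$, even when all actors have volume at least $m$.
\end{proposition}

\begin{proof}
A certificate can be checked by linear algebra. For hardness we reduce from three-dimensional matching, which is NP-complete \cite{karp}. An instance has three classes of $p\ge1$ elements and a set of triples with one element from each class. It asks for a subset of the triples covering each element exactly once.

We first build routes marked positive or negative. Call an actor \emph{free} if it lies on exactly one marked route. Start with one positive route. Repeat the following $p$ times: choose a free first-gate actor $a$, introduce six new actors, and add
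\[
(a',b',c')_+,\qquad(a,b',c'')_-,\qquad(a'',b'',c'')_+ .
\]
The result is connected and has $p+1$ free actors at each gate, all on positive routes. Every other actor lies on exactly one positive and one negative route. A combination of marked routes therefore vanishes off the free actors exactly when its coefficients are some $\gamma$ on all positive routes and $-\gamma$ on all negative routes. It then equals $\gamma$ on every free actor.

Give each marked route volume $m$. Add a transaction $t$ on three free actors, one per gate. Identify the other free actors with the elements of the instance, and add one transaction per triple. Every marked route contains an actor that is not free, so the added routes are new and have volume one. Thus $H_2=H_m$ is the span of the marked routes, and $H_{m+1}=\{0\}$.

Transactions on marked routes can be deleted from any $2$-certificate. What remains must cover all free actors equally often. That number is one, because no other added transaction meets the actors of $t$. Hence $\lambda_t=m$ if the instance has a matching, and $\lambda_t=1$ otherwise.
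\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{What the results do and do not claim}

The results are compatible with the efficiency theory used in \cite{dhama}. That theory concerns a fixed population and sufficiently accurate nuisance estimates. We ask whether the data support any accurate correction when routes are many and thin. Our results have the following limits.
\begin{itemize}
\item Gates are ignorable, corruption rates are known, and no model is imposed on $f$. A correct restrictive outcome model could avoid the lower bounds.
\item The constants in the exponents of Theorems~\ref{thm:full} and~\ref{thm:depth} are not matched.
\item The scales in the proof of Theorem~\ref{thm:traps} grow like a tower of exponentials. That estimator establishes the criterion and is not meant for deployment.
\end{itemize}

\subsection{Operational implications}

Traps and depths depend only on the traffic table, so they can be examined before any label arrives. Large volume at every actor does not justify merging gates. Where a segment crosses traps between large actors, the network can record which gate stopped each label, or it can include return traffic in the analysis. Return traffic helps even when it lies outside the target segment, because only its arrival indicators are used.

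\subsection{Future work}

\paragraph{The rate on the chain.}
With large markets, its risk tends to zero and is at least $c/\log^2n$. We have not determined the exact order.

\paragraph{Large components with three gates.}
Theorem~\ref{thm:traps} relies on paths having only two endpoints. We do not know a corresponding criterion for three crossed kinds of actors in components of unbounded size.

\section{Conclusion}
\label{sec:conc}

The reason a label is missing can leave the efficiency bound unchanged and still decide whether a fraud rate can be estimated. When the reason is recorded, it is enough for each actor to process many transactions. When it is not, the direction of traffic matters as well. In sparse two-gate networks, small one-way cuts are the only obstruction to consistency. In networks with bounded components, recovery depth takes the place of volume in the minimax bounds for any number of gates.

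\appendix

\section{Extracting the Constant Term}
\label{app:ct}

First let $r=1$. Put $z_j=1+j\delta/(2D)$ for $0\le j\le2D$, and let $P_j(z)=\prod_{i\ne j}(z-z_i)/(z_j-z_i)$. Give $z_j$ the mass $\nu_j$ equal to $z_j^D$ times the coefficient of $z^D$ in $P_j$.

If $F$ is a Laurent polynomial of order $D$, Lagrange interpolation gives $z^DF(z)=\sum_jz_j^DF(z_j)P_j(z)$. Comparing coefficients of $z^D$ shows that $\sum_j\nu_jF(z_j)$ is the constant term of $F$. Since $z_j\le2$,
\[
\|\nu\|\le\sum_{j=0}^{2D}\frac{2^D\,3^{2D}\,(2D/\delta)^{2D}}{j!\,(2D-j)!}
=\frac{2^D\,6^{2D}\,(2D/\delta)^{2D}}{(2D)!}
\le\Bigl(\frac{6\sqrt2\,e}{\delta}\Bigr)^{2D}\le\Bigl(\frac{24}\delta\Bigr)^{2D}.
\]
For general $r$, take the $r$-fold product of $\nu$.

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$T,\ n,\ \Psi$ & Target segment, its size and its fraud rate\\
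$\theta_v,\ q_t,\ \kappa$ & Pass probability, total propensity and positivity bound\\
$O_t,\ Y_t$ & Label indicator and noise-corrected label\\
$m(v),\ m(\rho),\ m_t$ & Actor volume, route volume and least actor volume of $t$\\
$\cD_\lambda,\ \tau_L$ & Traffic digraph and fraction of $T$ crossing an $L$-trap\\
$H_\lambda,\ \lambda_t$ & Span of routes with volume at least $\lambda$, and recovery depth\\
$\Rf,\ \Rm$ & Minimax root mean squared errors under the two logs\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
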